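# How Large Can the Set of Impartial Trimmed Means of a Unimodal Density Be?

Claude

*Autonomous unpublished manuscript*

Let $n\geqslant2$ and $\alpha\in(0,1)$, and let $\Phi$ be a penalty which is smooth and has positive derivative on $(0,\infty)$. If $\Phi$ is not quadratic, every nonempty compact subset of $R^n$ is, up to a dilation, the set of impartial trimmed $\Phi$-means at level $\alpha$ of a positive, strictly quasi-concave $C^2$ density. If $\Phi$ is quadratic, the trimmed means of such a density form a set of dimension at most $n-1$, and this bound is attained.

## 1. Introduction

An impartial trimmed $\Phi$-mean of a random vector $X$ is a point $m$ minimizing the average of $\Phi(|X-m|)$ after the proportion $\alpha$ of the mass farthest from $m$ has been discarded. Gordaliza [3] introduced these approximations and proved their existence in $R^n$. On the real line he also proved uniqueness, when $\Phi$ is convex and twice differentiable and $X$ has a differentiable, strictly unimodal density [3, Theorem 14]. That theorem needs no symmetry.

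In several dimensions the known positive results ask for more than unimodality, by which we mean convexity of the upper level sets. For a symmetric unimodal density, Anderson's inequality [1] shows that the center is a solution. García-Escudero, Gordaliza, and Matrán [2] treat elliptical laws. Tatsuoka and Tyler [10] prove uniqueness of the related S-functionals in wider symmetric classes, and Kent and Tyler [5] give regularity conditions for constrained M-functionals. If $f^{-1/n}$ is convex, $f$ being the density, the Borell–Brascamp–Lieb inequality makes the mass of a ball a quasi-concave function of its center (see [6, Proposition 3.5]).

There are also negative results. On the line, convolution with a log-concave kernel preserves unimodality (Ibragimov [4]), but Sherman's example [9] shows that this fails in the plane. Moreover, [10] contains strictly unimodal laws whose minimum volume ellipsoid is not unique. These examples suggest that trimmed means need not be unique. They do not say whether unimodality restricts the set of solutions at all, and we know of no earlier result on that question.

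We show that the answer singles out least squares. Let $n\geqslant2$, fix $\alpha\in(0,1)$, and let $\Phi$ be smooth with positive derivative on $(0,\infty)$.

(i) If $\Phi$ is not a multiple of $t^2$, every nonempty compact subset of $R^n$ is, up to a dilation, the set of trimmed $\Phi$-means of a positive, strictly unimodal $C^2$ density. For $\Phi(t)=t^p$ with $p>0$, $p\neq2$, no dilation is needed. The solutions may thus fill a ball, a sphere, or a Cantor set.

(ii) If $\Phi(t)=t^2$, the trimmed means of a positive, strictly unimodal $C^1$ density lie in finitely many $C^1$ hypersurfaces. Every nonempty compact subset of a hyperplane occurs.

The upper bound is proved in Section 3. In Section 4 we construct a unimodal function whose convolution with the kernel associated to a nonquadratic $\Phi$ has a nondegenerate local minimum. Section 5 solves a pair of integral equations. In Section 6 these are used to modify the function in a thin shell, so that the trimmed discrepancy attains its minimum exactly on a prescribed set.

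## 2. Notation

We write $B(m,r)$ for the open Euclidean ball, $B$ for the closed unit ball, and $\kappa_n$ for its volume. The unit sphere is $S$, with surface measure $\sigma$. For matrices, $N:H=\operatorname{tr}(N^tH)$ and $N(v,v)=v\cdot Nv$. The indicator of $K$ is $I_K$.

A *penalty* is a continuous function $\Phi$ on $[0,\infty)$ with $\Phi(0)=0$, which is $C^\infty$ on $(0,\infty)$ and satisfies $\Psi=\Phi'>0$ there. It is *quadratic* if it is a multiple of $t^2$. We put
$$k_r(x)=(\Phi(r)-\Phi(|x|))_+,\qquad k=k_1.$$

Let $f$ be positive, continuous, and integrable, and let $A=(1-\alpha)\int f$. Define $r(m)$ and $V(m)$ by
$$\int_{B(m,r(m))}f=A,\qquad V(m)=\int_{B(m,r(m))}\Phi(|x-m|)f(x)\,dx.$$
By [3, Lemmas 1 and 2], the impartial trimmed $\Phi$-means of the density $f/\int f$ at level $\alpha$ are the minimizers of $V$. We denote their set by $\mathcal M(f)$.

The difference $A\Phi(r)-V(m)$ is the integral of $(\Phi(r)-\Phi(|x-m|))f(x)$ over $B(m,r(m))$. Hence, for every $r>0$,
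$$V(m)\geqslant A\Phi(r)-k_r*f(m),\qquad\text{with equality if } r=r(m).\tag{2.1}$$
This is a form of the usual variational formula for tail means [8].

We call $f$ *strictly unimodal* if $f(y)>\min\{f(x),f(x')\}$ whenever $y$ lies strictly between two distinct points $x$ and $x'$. We call it *regularly unimodal* if $f=F\circ U$, where $U$ is $C^2$ with positive definite Hessian on $R^n$, and $F$ is smooth and positive with $F'<0$. A regularly unimodal function is strictly unimodal, and at every point it satisfies
$$D^2f(v,v)<0\qquad\text{whenever } v\neq0 \text{ and } v\cdot\nabla f=0.\tag{2.2}$$
Conversely, if a $C^2$ function satisfies (2.2) on a compact set, then by compactness there are $\lambda,c_0>0$ such that, on that set,
$$-D^2f(v,v)+\lambda(v\cdot\nabla f)^2\geqslant c_0|v|^2\qquad\text{for all }v.\tag{2.3}$$
In particular $e^{-\lambda f}$ has positive definite Hessian there.

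## 3. An Upper Bound for the Quadratic Penalty

**THEOREM 1.** *Let $n\geqslant2$, $\alpha\in(0,1)$, and $\Phi(t)=t^2$. Let $f$ be a positive, strictly unimodal $C^1$ density on $R^n$. Then $\mathcal M(f)$ is contained in finitely many $C^1$ hypersurfaces and has finite $(n-1)$-dimensional Hausdorff measure.*

*Proof.* The implicit function theorem shows that $r(m)$ is $C^1$. The derivative in $r$ of the right side of (2.1) vanishes at $r(m)$, so
$$\nabla V(m)=-2\int_{B(m,r(m))}(x-m)f(x)\,dx.$$
Thus $V$ is $C^2$. It tends to infinity with $|m|$, so $\mathcal M(f)$ is compact. It suffices to prove that $D^2V\neq0$ at each point of $\mathcal M(f)$. Indeed, near such a point $\mathcal M(f)$ then lies in a regular level set of a first partial derivative of $V$.

After a translation and a dilation, the point is $0$ and $r(0)=1$. Then $\int_Bxf=0$ and $\nabla r(0)=-y/\int_Sf\,d\sigma$, where $y=\int_Sxf\,d\sigma$. Therefore
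$$\tfrac12D^2V(0)=\Big(\int_Bf\Big)I-\int_Sf\,x\otimes x\,d\sigma+\frac{y\otimes y}{\int_Sf\,d\sigma}=-\int_Bx\otimes\nabla f\,dx+\frac{y\otimes y}{\int_Sf\,d\sigma}.$$

Let $z$ maximize $f$ on $B$. The matrix $N=I-z\otimes z$ is positive semidefinite, and
$$Nx=(1+z\cdot x)(x-z)+\big(z-(z\cdot x)x\big).\tag{3.1}$$
The last vector field is tangent to $S$ and has divergence $-(n+1)z\cdot x$. Hence
$$\int_B\big(z-(z\cdot x)x\big)\cdot\nabla f\,dx=(n+1)\,z\cdot\int_Bxf\,dx=0,$$
and consequently
$$\tfrac12N:D^2V(0)\geqslant-\int_B(1+z\cdot x)\,(x-z)\cdot\nabla f(x)\,dx.$$
By unimodality, $f$ is nonincreasing along every segment of $B$ starting at $z$. So $(x-z)\cdot\nabla f\leqslant0$ on $B$. This function is not identically zero, since $f$ is not constant on $B$. Thus $N:D^2V(0)>0$. ∎

*Remark 2.* For $n\geqslant2$ and regularly unimodal $f$, the same conclusion holds for the impartial Chebyshev centers of [3], which are the minimizers of $r(m)$. At a center, normalized as above, we have $y=0$ and $D^2r=-\int_Sx\otimes\nabla f\,d\sigma/\int_Sf\,d\sigma$. The last field in (3.1) contributes $(n-1)z\cdot y=0$ to $\int_SNx\cdot\nabla f\,d\sigma$. Since $(x-z)\cdot\nabla f<0$ on $S\setminus\{z\}$, we get $N:D^2r>0$.

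## 4. Local Minima of Convolutions

From now on $n\geqslant2$. In this section $\Psi(1)=1$, and $\gamma$ is defined by $\gamma(t^2)=\Psi(t)/t$. In integrals, $\gamma$ and $\gamma'$ are evaluated at $|x|^2$. We fix a linear subspace $E$ such that
$$E\text{ is a hyperplane,}\qquad\text{or}\qquad E=R^n\text{ and }\gamma'(1)\neq0.\tag{4.1}$$

For a Borel set $K$ with $0\notin\bar K$, put
$$b(K)=\int_{B\cap K}\gamma x\,dx,\qquad H(K)=\int_{S\cap K}x\otimes x\,d\sigma-\int_{B\cap K}(\gamma I+2\gamma'x\otimes x)\,dx.$$
If $0$ is interior to $K$, put $b(K)=-b(K^c)$ and $H(K)=-H(K^c)$.

Away from the origin, $b$ and $H$ are the measures $-\nabla k$ and $D^2k$. Suppose that $0\notin\partial K$, and that uniformly bounded smooth functions $\varphi_i$ converge to $I_K$ pointwise on $B$ and in $C^2$ near $0$. Splitting $k$ with a smooth cutoff at the origin, we obtain
$$\nabla(k*\varphi_i)(0)\to b(K),\qquad D^2(k*\varphi_i)(0)\to H(K).\tag{4.2}$$

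Fix $M\in S\cap E$. The subscript $\perp$ denotes the projection of a vector, or the restriction of a quadratic form, to $M^\perp$. Set
$$\Lambda(K)=\operatorname{tr}H(K)_\perp-(n+1)M\cdot b(K).$$

We use polar coordinates $x=M+\rho\theta$. The directions entering $B$ are $\theta=-cM+\sqrt{1-c^2}\,\omega$, with $0<c\leqslant1$ and $\omega\in S\cap M^\perp$. We have $d\sigma(\theta)=(1-c^2)^{(n-3)/2}dc\,d\omega$, where $d\omega$ is counting measure if $n=2$. Along such a ray $|x|^2=1-2c\rho+\rho^2$, so the ray leaves $B$ at $x_\theta=M+2c\theta$.

Let $K$ be a union of rays from $M$, with $0\notin\bar K$. Then $b(K)$, $H(K)$, and $\Lambda(K)$ are the integrals, over the directions of $K$ with $c>0$, of
$$b(\theta)=\int_0^{2c}\gamma x\,\rho^{n-1}d\rho,$$
$$H(\theta)=\frac{(2c)^{n-1}}{c}\,x_\theta\otimes x_\theta-\int_0^{2c}(\gamma I+2\gamma'x\otimes x)\rho^{n-1}d\rho,$$
and $\Lambda(\theta)=\operatorname{tr}H(\theta)_\perp-(n+1)M\cdot b(\theta)$.

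**LEMMA 3.** *For $0<c<1$,*
$$\Lambda(\theta)=-2\int_0^{2c}\gamma'\,(2c-\rho)(1-c\rho)\rho^n\,d\rho.\tag{4.3}$$
*In particular $\Lambda(\theta)=O(c^{n+2})$ as $c\to0$, and if $\gamma'(1)\neq0$ it has the sign of $-\gamma'(1)$ for small $c$. Moreover, uniformly in $\omega$,*
$$\begin{aligned}M\cdot b(\theta)&=(2c)^n\big(1/n+o(1)\big),\\ b(\theta)_\perp&=(2c)^{n+1}\big(\omega/(n+1)+o(1)\big),\\ H(\theta)_\perp&=(2c)^n\big(2\,\omega\otimes\omega-I_\perp/n+o(1)\big).\end{aligned}\tag{4.4}$$

*Proof.* We have $M\cdot x=1-c\rho$ and $x_\perp=\rho\sqrt{1-c^2}\,\omega$. Together with $\gamma(1)=1$, this gives (4.4) and
$$\Lambda(\theta)=2(2c)^n(1-c^2)-\int_0^{2c}\gamma\,d(2\rho^n-c\rho^{n+1})-2(1-c^2)\int_0^{2c}\gamma'\rho^{n+1}d\rho.$$
Integrate the middle term by parts, using $d\gamma/d\rho=2(\rho-c)\gamma'$. The boundary term cancels the first term. Now (4.3) follows from
$$(\rho-c)(2-c\rho)-(1-c^2)\rho=(\rho-2c)(1-c\rho).\qquad∎$$

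**LEMMA 4.** *Under* (4.1) *there are closed convex sets $K_1\subset\dots\subset K_q$, with $0\notin\partial K_j$, and numbers $\mu_j>0$ such that*

(a) *the vectors $b(K_j)$ span $R^n$, and $\sum\mu_jb(K_j)=0$;*

(b) *$\sum\mu_jH(K_j)$ is positive definite on $E$.*

*Proof.* We construct infinite chains of convex sets and apply a separation argument.

*Step 1. The chains.* Let $C_0$ be a closed convex circular cone with vertex $M$, nonempty interior, and $0\notin\partial C_0$, whose directions satisfy $c\geqslant c_1$ for some $c_1>0$. If $\gamma'(1)\neq0$ we also require
$$\Lambda(C_0)>0.\tag{4.5}$$
This is possible by Lemma 3. If $\gamma'(1)<0$, take a narrow cone around a direction with small $c$. If $\gamma'(1)>0$, take the cone $\{c\geqslant c_1\}$ with $c_1$ small, and use $\Lambda(C_0)=-\Lambda(C_0^c)$.

Take an orthogonal basis of $M^\perp$ whose vectors have length $1/2$. Let $e_1,e_2,\dots$ run through these vectors, their opposites, and $0$, each infinitely often. With $t_j=3^{-j}c_1$, put
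$$C_j=\{x:\ (M-x)\cdot M\geqslant t_j(|x_\perp|+e_j\cdot x_\perp)\},\qquad j\geqslant1.$$
These convex cones contain $0$ in their interiors, and $C_0\subset C_1\subset C_2\subset\cdots$.

Let $\theta_0$ be the direction of the axis of $C_0$. For small $\varepsilon>0$, all the translates $C_j-\varepsilon\theta_0$, $j\geqslant0$, contain $M$ in their interiors, and none has $0$ on its boundary.

Next choose unit vectors $\omega_i\in M^\perp$ having every unit vector of $M^\perp$ as a subsequential limit. Consider the caps
$$L_i=\{x\in B:\ x\cdot y_i\geqslant\cos\tau_i\},\qquad y_i=\cos(\tau_i')M+\sin(\tau_i')\omega_i,\qquad \tau_i'=(1-1/i)\tau_i.$$
Each contains a neighborhood of $M$ relative to $B$. So if $\tau_i\downarrow0$ fast enough, with $\tau_1$ small, then $C_0-\varepsilon\theta_0\supset L_1\supset L_2\supset\cdots$. The caps and the translated cones form a chain $\mathcal K_\varepsilon$.

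*Step 2. Separation.* Let $\Gamma_\varepsilon\subset R^n\times\operatorname{Sym}(E)$ be the convex cone generated by the pairs $(b(K),H(K)|_E)$ with $K\in\mathcal K_\varepsilon$, and the pairs $(0,-P)$ with $P$ positive semidefinite.

Suppose that some $\Gamma_\varepsilon$ is the whole space. Add together representations of $(0,I)$ and of all the pairs $(\pm u,0)$, with $u$ in a basis of $R^n$. This gives (a) and (b).

Suppose, on the contrary, that every $\Gamma_\varepsilon$ is proper. Each then lies in a closed half-space. So there is a pair $(v,N)$ of norm one, depending on $\varepsilon$, with $N$ positive semidefinite and with range in $E$, such that
$$v\cdot b(K)+N:H(K)\leqslant0\qquad\text{for all }K\in\mathcal K_\varepsilon.\tag{4.6}$$
We will obtain a contradiction.

*Step 3. The caps.* For a cap $L$ with axis $y$ and angle $\tau\to0$, we have $\sigma(S\cap L)\sim\kappa_{n-1}\tau^{n-1}$. For unit vectors $u\perp y$, both the volume $|L|$ and $\int_{S\cap L}(u\cdot x)^2d\sigma$ are asymptotic to $\kappa_{n-1}\tau^{n+1}/(n+1)$. Using the rotational symmetry about $y_i$, we get
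$$\frac{b(L_i)}{|L_i|}=M+o(1),\qquad\frac{H(L_i)}{|L_i|}=\frac{n+1+o(1)}{\tau_i^2}\,y_i\otimes y_i+o(1).$$
By (4.6), $N(y_i,y_i)=O(\tau_i^2)$. Hence $N(M,M)=0$, and so $NM=0$. It follows that $N(y_i,y_i)=\sin^2(\tau_i')N(\omega_i,\omega_i)$. A second use of (4.6) yields
$$NM=0,\qquad(n+1)N(\omega,\omega)\leqslant-v\cdot M\quad\text{for all }\omega\in S\cap M^\perp.\tag{4.7}$$

Let $\varepsilon\to0$ along a sequence for which the pairs converge, and call the limit $(v,N)$ again. It has norm one and satisfies (4.7). The boundary of each $C_j$ has volume zero and meets $S$ in a $\sigma$-null set. By dominated convergence, the inequality in (4.6) holds for this pair and every $K=C_j$, $j\geqslant0$.

*Step 4. The cones.* For $j\geqslant1$ we now have
$$v\cdot b(C_j^c)+N:H(C_j^c)\geqslant0.\tag{4.8}$$
The directions of $C_j^c$ entering $B$ are given by $0<c/\sqrt{1-c^2}<t_j(1+e_j\cdot\omega)$.

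Let $j\to\infty$ with $e_j=0$. The average of $\omega\otimes\omega$ is $I_\perp/(n-1)$, so (4.4) and (4.8) give
$$v\cdot M+\frac{n+1}{n-1}\operatorname{tr}N\geqslant0.$$
Comparing with (4.7), the largest eigenvalue of $N$ on $M^\perp$ is at most the mean of its eigenvalues there. Therefore, for some $\lambda\geqslant0$,
$$N=\lambda(I-M\otimes M),\qquad v\cdot M=-(n+1)\lambda.$$
Thus $v\cdot b+N:H=\lambda\Lambda+v_\perp\cdot b$.

Now let $j\to\infty$ with $e_j=e\neq0$. By Lemma 3, $\Lambda(C_j^c)=O(t_j^{n+3})$, while $t_j^{-n-2}b(C_j^c)_\perp$ converges to a positive multiple of $\int(1+e\cdot\omega)^{n+2}\omega\,d\omega$. This integral is a positive multiple of $e$. So (4.8) gives $v_\perp\cdot e\geqslant0$ for each of our vectors $e$, and hence $v_\perp=0$.

Since $(v,N)\neq0$, we must have $\lambda>0$. Then $E$ contains both $M$ and the range $M^\perp$ of $N$, so $E=R^n$ and (4.5) is in force. But the inequality for $C_0$ reads $\lambda\Lambda(C_0)\leqslant0$, a contradiction. ∎

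**PROPOSITION 5.** *Under* (4.1) *there is a bounded, regularly unimodal $C^\infty$ function $\varphi$ on $R^n$ such that $\nabla(k*\varphi)(0)=0$ and $D^2(k*\varphi)(0)$ is positive definite on $E$.*

*Proof.* Intersect the sets of Lemma 4 with $\bar B(0,2)$, which changes neither $b$ nor $H$. For an integer $i\geqslant1$, define successively $t_j=1+4\sum_{l<j}d_l$ and $d_j=i(t_j+1)$, for $1\leqslant j\leqslant q$.

The convex function $\sum_l d_l\operatorname{dist}(\cdot,K_l)$ is at most $t_j-1$ on $K_j$. It is at least $t_j+1$ where $\operatorname{dist}(\cdot,K_j)\geqslant1/i$. Mollify it and add a small multiple of $|x|^2$, changing it by at most $1/2$ on $B$. This gives a smooth function $u_i$ with positive definite Hessian. Put
$$\varphi_{ij}=\big(1+\exp(\beta_i(u_i-t_j))\big)^{-1}.$$
If $\beta_i\to\infty$ fast enough, then $\varphi_{ij}\to I_{K_j}$ pointwise on $B$ and in $C^2$ near $0$. So (4.2) applies.

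Since the $b(K_j)$ span $R^n$, there are $\mu_{ij}\to\mu_j$ with $\sum_j\mu_{ij}\nabla(k*\varphi_{ij})(0)=0$ for large $i$. Take $\varphi=\sum_j\mu_{ij}\varphi_{ij}$ with $i$ large. It is a positive function of $u_i$ with negative derivative, and Lemma 4(b) gives the assertion about the Hessian. ∎

## 5. A Pair of Integral Equations

Let $D=B(0,3)$, and let $a(\theta,s,\xi)$ be a smooth real function on $S\times[-4,4]\times\bar D$. For $h$ on $S\times R$ vanishing when $|s|\geqslant4$, and for $\xi\in\bar D$, put
$$Ph(\xi)=\int_S\int_{s<\theta\cdot\xi}h\,ds\,d\sigma(\theta),\qquad T_ah(\xi)=\int_S\int_{s<\theta\cdot\xi}(\theta\cdot\xi-s)\,a\,h\,ds\,d\sigma(\theta).$$
The next lemma rests on the classical inversion formula and Sobolev estimates for the Radon transform (see [7, Chap. II]). We recall their short proofs.

**LEMMA 6.** *There are $\ell$, $C$, and $\varepsilon_0>0$, depending only on $n$, with the following property. If $\|a-1\|_{C^\ell}\leqslant\varepsilon_0$ and $G_0,G_1$ are smooth on $\bar D$, then there is $h\in C^2(S\times R)$, vanishing for $|s|\geqslant4$, such that*
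$$Ph=G_0,\qquad T_ah=G_1,\qquad\|h\|_{C^2}\leqslant C\big(\|G_0\|_{C^\ell}+\|G_1\|_{C^\ell}\big).$$

*Proof.* Let $W^t$ denote the $L^2$ Sobolev spaces. Put $X^t=L^2(S;W^t(R))$ and $\nu=(n-1)/2$. Define
$$R^*g(\xi)=\int_Sg(\theta,\theta\cdot\xi)\,d\sigma,\qquad R^+G(\theta,s)=\frac1{2(2\pi)^n}\int_R\hat G(\tau\theta)e^{i\tau s}|\tau|^{n-1}d\tau.$$
Fourier inversion in polar coordinates gives $R^*R^+G=G$. For $t\geqslant0$, Plancherel's theorem shows that
$$R^+:W^{t+\nu}(R^n)\to X^t\qquad\text{and}\qquad R^*:X^t\to W^{t+\nu}(D)$$
are bounded. For the second map, the frequencies $|\tau|\leqslant1$ of $g$ contribute a function with bounded derivatives. The others contribute a function whose Fourier transform at $\tau\theta$, $\tau>1$, is a constant multiple of $\tau^{1-n}(\hat g(\theta,\tau)+\hat g(-\theta,-\tau))$.

Fix $t=n+5$. Let $X$ consist of the elements of $X^t$ vanishing for $|s|\geqslant4$, and let
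$$Y=W^{t+1+\nu}(D)\times W^{t+2+\nu}(D).$$
Fix $\eta\in C_c^\infty(-4,4)$ equal to $1$ near $[-3,3]$. The functions $Ph$ and $T_1h$ are obtained by applying $R^*$ to $\eta$ times the first and second primitives of $h$ in $s$. So $(P,T_1):X\to Y$ is bounded.

Given $(G_0,G_1)\in Y$, extend both functions to $R^n$ by a bounded linear extension operator, with supports in a fixed ball. Put
$$g(\theta,s)=R^+G_1(\theta,s)+\int_0^sR^+G_0(\theta,s')\,ds',\qquad\Sigma(G_0,G_1)=\partial_s^2(\eta g).$$
Under $(\theta,s)\mapsto(-\theta,-s)$, the first summand of $g$ is even and the second is odd. The operator $\partial_s$ reverses parity, and $R^*$ annihilates odd functions. Hence $R^*\partial_sg=G_0$ and $R^*g=G_1$. Thus $\Sigma:Y\to X$ is a bounded right inverse of $(P,T_1)$, and it preserves real functions.

Since the extensions have fixed compact support, each derivative of $\hat G_i$ at $\tau\theta$ is bounded by a constant times $(1+|\tau|)^{-t}\|(G_0,G_1)\|_Y$. Differentiation under the integral shows that $\Sigma$ is also bounded from $Y$ to $C^2(S\times R)$.

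Finally, extend $a-1$ to a function of period $8$ in each coordinate of $\xi$, with comparable $C^\ell$ norm, and write it as $\sum_{j\in\mathbb Z^n}a_j(\theta,s)e^{i\pi j\cdot\xi/4}$. Then
$$(T_a-T_1)h=\sum_je^{i\pi j\cdot\xi/4}\,T_1(a_jh).$$
Multiplication by $a_j$ on $X$ has norm at most $C(1+|j|)^{t-\ell}\|a-1\|_{C^\ell}$. Multiplication by the exponential on $W^{t+2+\nu}(D)$ has norm bounded by a fixed polynomial in $|j|$. So for $\ell$ large,
$$\|(P,T_a)\Sigma-\mathrm{Id}\|_{Y\to Y}\leqslant C\|a-1\|_{C^\ell}.$$
If $\varepsilon_0$ is small, this norm is at most $1/2$. Then $h=\Sigma\big((P,T_a)\Sigma\big)^{-1}(G_0,G_1)$ has the required properties. ∎

## 6. Densities with Prescribed Trimmed $\Phi$-Means

**PROPOSITION 7.** *Let $\Psi(1)=1$, let $E$ satisfy* (4.1), *and let $\alpha\in(0,1)$. Let $Z\subset E\cap B(0,1/2)$ be nonempty and compact. For every sufficiently small $\delta>0$ there is an integrable, regularly unimodal $f$ with $\mathcal M(f)=\delta Z$.*

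*Proof.* We add a large constant to the function $\varphi$ of Proposition 5, and make the sum decrease across a shell of width of order $\delta$ around $S$. There are five steps.

*Step 1. The shell.* Let $H=D^2(k*\varphi)(0)$. Choose $\mu\geqslant0$ so that
$$Q(\xi,\xi)=H(\xi,\xi)+\mu\operatorname{dist}(\xi,E)^2$$
is positive definite. There is a smooth, positive, even function $w$ on $S$ with $\int_Sw\,\theta\otimes\theta\,d\sigma=Q$. Indeed, computing a Gaussian covariance in polar coordinates shows that a multiple of $Q^{-1}(\theta,\theta)^{-(n+2)/2}$ will do. Multiplying $\varphi$ and $\mu$ by a large constant, we may assume $w\geqslant6n+1$.

Let $\vartheta(s)$ be smooth and nondecreasing, equal to $0$ for $s\leqslant-11/2$ and to $1$ for $s\geqslant-5$. Put
$$\chi(\theta,s)=(1-\vartheta(s))(s+6)_+^4+\vartheta(s)(w(\theta)+ns).$$
This function is even in $\theta$, and $\partial_s\chi>0$ for $s>-6$.

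Let $\zeta=(n\kappa_n)^{-1}\int_S\varphi(\theta)\theta\,d\sigma$. Introduce coordinates $(\theta,s)$ by
$$x=\delta\zeta+\rho\theta,\qquad s=\frac{\rho-\rho^{-1}}{2\delta}+\theta\cdot\zeta.$$
Then $dx=\delta J\,ds\,d\sigma$, with $J=2\rho^{n+1}/(1+\rho^2)$. To each $\xi\in\bar D$ we associate the ball with center and radius
$$m=\delta\xi,\qquad r=(1+\delta^2|\xi-\zeta|^2)^{1/2}.$$
These balls are stereographic images of hemispheres. Direct calculation gives
$$r^2-|x-m|^2=2\rho\delta(\theta\cdot\xi-s).$$
So $B(m,r)$ is described exactly by $s<\theta\cdot\xi$. For bounded $s$ and small $\delta$,
$$k_r(x-m)=\delta(\theta\cdot\xi-s)_+\,a,\qquad a=\rho\int_0^1\gamma\big(r^2-2u\rho\delta(\theta\cdot\xi-s)\big)\,du.$$
In this range $J-1$ and $a-1$ are $O(\delta)$, together with their derivatives in $(\theta,s,\xi)$.

For $h$ as in Section 5, define
$$g=\delta^{-1}+\varphi,\qquad f_h=g-\chi-h/J.$$
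The function $f_h$ is $C^2$ on $R^n$, because $\chi$ and $h$ vanish near $\delta\zeta$.

*Step 2. Prescribing the mass and the discrepancy.* In this step the error terms are understood in $C^\ell(\bar D)$, as functions of $\xi$. Since $w$ is even and $\int_S(\theta\cdot\xi)^2d\sigma=\kappa_n|\xi|^2$, we have
$$\begin{aligned}\int_{B(m,r)}\delta^{-1}dx&=\kappa_n/\delta+\tfrac12\delta n\kappa_n|\xi-\zeta|^2+O(\delta^2),\\ \int_{B(m,r)}\varphi\,dx&=\int_B\varphi\,dx+\delta n\kappa_n\,\zeta\cdot\xi+O(\delta^2),\\ \int_{B(m,r)}\chi\,dx&=\delta\big(\text{const}+\tfrac12n\kappa_n|\xi|^2\big)+O(\delta^2).\end{aligned}$$
The terms of order $\delta$ that depend on $\xi$ cancel in the integral of $g-\chi$. Therefore
$$\int_{B(m,r)}f_h=A+\delta\,(G_0-Ph)(\xi).\tag{6.1}$$
Here $G_0=O(\delta)$ is smooth, and $A=\kappa_n/\delta+\int_B\varphi+O(\delta)$ is a constant. Neither depends on $h$.

Next, $r-1=O(\delta^2)$ and
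$$A\Phi(r)-k_r*g(m)=A\Phi(1)-k*g(m)+\int_1^r\Psi(t)\Big(A-\int_{B(m,t)}g\Big)dt.$$
The last integrand is $O(\delta)$, so its integral is $O(\delta^3)$. By Proposition 5,
$$k*g(m)=k*g(0)+\tfrac12\delta^2H(\xi,\xi)+O(\delta^3).$$
For $|y|\leqslant3$ we have
$$\int_{-\infty}^y(y-s)\chi\,ds=\chi_0(\theta)+\chi_1(\theta)y+\tfrac12w(\theta)y^2+\tfrac16ny^3,$$
with $\chi_0$ and $\chi_1$ even. On putting $y=\theta\cdot\xi$ and integrating over $S$, the odd powers disappear. Thus
$$k_r*\chi(m)=\delta^2\big(\text{const}+\tfrac12Q(\xi,\xi)\big)+O(\delta^3).$$
Combining these expansions gives
$$A\Phi(r)-k_r*f_h(m)=V_0+\delta^2\Big(\tfrac12\mu\operatorname{dist}(\xi,E)^2+G_1(\xi)+T_ah(\xi)\Big).\tag{6.2}$$
Here $G_1=O(\delta)$ is smooth, and $V_0=A\Phi(1)-k*g(0)+O(\delta^2)$ is a constant. Again neither depends on $h$.

Let $\Theta\geqslant0$ be a smooth function on $R^n$ whose zero set is $Z$. By Lemma 6 we can choose $h$, with $\|h\|_{C^2}=O(\delta)$, so that $Ph=G_0$ and $T_ah=\delta\Theta-G_1$. For all $\xi\in\bar D$, (6.1) and (6.2) become the exact identities
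$$\int_{B(m,r)}f_h=A,\qquad A\Phi(r)-k_r*f_h(m)=V_0+\tfrac12\mu\delta^2\operatorname{dist}(\xi,E)^2+\delta^3\Theta(\xi).\tag{6.3}$$

*Step 3. Convexity of the level sets.* Write $B_j=\bar B(0,1+j\delta)$. When $|x|=1+O(\delta)$ we have $\delta s=|x|-1+O(\delta^2)$. Since $s$ increases with $\rho$, it follows that $s\leqslant5$ on $B_4$. Hence $0<f_h\leqslant g$ on $B_4$ for small $\delta$. We claim that $f_h$ satisfies (2.2) on $B_4$.

Where $s\leqslant-6$ this is clear, since $f_h=g$. Where $-6\leqslant s\leqslant5$, the function $q(x)=\delta s$ satisfies
$$\nabla q=\theta+O(\delta),\qquad D^2q=I-2\,\theta\otimes\theta+O(\delta).$$
Let $v$ be a unit vector with $v\cdot\nabla f_h=0$, and put $\beta=v\cdot\nabla q$. Then
$$D^2q(v,v)=1-2\beta^2+O(\delta)\geqslant-2\beta^2.$$
Take $\lambda$ and $c_0$ as in (2.3) for $\varphi$ on $\bar B(0,2)$. Fix $y_0\in(0,1/2)$ with $16\lambda y_0^4\leqslant1$.

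Suppose first that $y=s+6\in[0,y_0]$. Then $f_h=g-y^4$, so $v\cdot\nabla\varphi=4y^3\beta/\delta$. Consequently
$$-D^2f_h(v,v)\geqslant c_0+\frac{y^2\beta^2}{\delta^2}\big(12-16\lambda y^4-8y\delta\big)>0.$$

Suppose next that $-6+y_0\leqslant s\leqslant5$. In this range $\psi=\chi+h/J$ is bounded in $C^2$ as a function of $(\theta,s)$, and $\partial_s\psi$ is bounded below by a positive constant. Both bounds are uniform for small $\delta$. Since
$$\nabla f_h=-\delta^{-1}\partial_s\psi\,\nabla q+O(1),$$
we get $\beta=O(\delta)$. The derivatives of $\theta$ and $s$ in the direction $v$ are therefore bounded, and
$$-D^2f_h(v,v)=\delta^{-1}\partial_s\psi\,D^2q(v,v)+O(1)=\delta^{-1}\partial_s\psi+O(1)>0.$$
This proves the claim.

*Step 4. The tail.* We construct a regularly unimodal $f$ such that
$$f=f_h\text{ on }B_1,\qquad f\leqslant f_h\text{ on }B_4,\qquad f\leqslant\delta^2\text{ outside }B_2,\qquad\int f=\frac A{1-\alpha}.\tag{6.4}$$
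By Step 3 there is $\lambda'>0$ such that $u=e^{-\lambda'f_h}$ has positive definite Hessian on $B_4$. Note that $u<1$ there. Let $\tilde u\geqslant0$ be a compactly supported $C^2$ function equal to $u$ near $B_4$, and put
$$U=\tilde u+L\,(|x|-1-\delta)_+^4.$$
The function $(|x|-1-\delta)_+^4$ is convex, and its Hessian is uniformly positive definite outside $B_2$. So for large $L$ the Hessian of $U$ is positive definite everywhere, and $U\geqslant3$ outside $B_2$.

Consider the smooth positive functions $F$ on $(0,\infty)$ such that $F'<0$, $F(2)=\delta^2$, $F\circ U$ is integrable, and
$$F(t)=-(\log t)/\lambda'\qquad\text{for }t\leqslant\max_{B_4}u.$$
For each of them, $f=F\circ U$ has the first three properties in (6.4). These $F$ form a convex set, so the values of $\int F\circ U$ form an interval.

By letting $F$ decrease slowly on a long interval beyond $2$, we obtain arbitrarily large values. By letting it decrease quickly, we see that the infimum of the values is at most $\int_{B_2}f_h=A+O(1)$. Since $A\to\infty$, this is less than $A/(1-\alpha)$ for small $\delta$. So the last property can also be arranged.

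*Step 5. The minimizers.* Let $V$ be the trimmed discrepancy of $f$. If $m=\delta\xi$ with $|\xi|\leqslant3$, then $B(m,r)\subset B_4$. By (2.1), (6.3), and (6.4),
$$V(m)\geqslant A\Phi(r)-k_r*f_h(m)\geqslant V_0+\delta^3\Theta(\xi).$$
If $\xi\in Z$, then $B(m,r)\subset B_1$, and this ball has $f$-mass $A$. Hence $V(m)=V_0$. If $\xi\notin Z$, then $V(m)>V_0$.

It remains to consider $|m|\geqslant3\delta$. Put $d=\min\{|m|,1\}$, and consider the points $m+t\omega$ with
$$\omega\in S,\qquad\omega\cdot m\geqslant0.9|m|,\qquad1-0.2d\leqslant t\leqslant1-0.1d.$$
Their norm is at least $1+0.7d$, so they lie outside $B_2$. The volume of this set and the values of $k(x-m)$ on it are bounded below by constant multiples of $d$. Hence
$$\int_{B_2^c}k(x-m)\,dx\geqslant c_2d^2,$$
with $c_2>0$ independent of $\delta$ and $m$.

Also $k*g(m)\leqslant k*g(0)+Cd^2$, with $C$ independent of $\delta$, because $k*\varphi$ is smooth, bounded, and critical at $0$. Finally $f\leqslant g-\delta^{-1}I_{B_2^c}+\delta^2$. Applying (2.1) with radius $1$, we obtain
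$$V(m)\geqslant V_0-O(\delta^2)+(c_2/\delta-C)d^2.$$
Since $d\geqslant3\delta$, this exceeds $V_0$ for small $\delta$. Thus $\mathcal M(f)=\delta Z$. ∎

**THEOREM 8 (Prescribed trimmed means).** *Let $n\geqslant2$ and $\alpha\in(0,1)$, and let $\Phi$ be a penalty in the sense of Section 2. Let $Z\subset R^n$ be nonempty and compact. Suppose that*

(a) *$\Phi$ is not quadratic, or*

(b) *$Z$ is contained in a hyperplane.*

*Then for every sufficiently small $\delta>0$ there is a regularly unimodal density on $R^n$ whose set of impartial trimmed $\Phi$-means at level $\alpha$ is exactly $\delta Z$.*

*Proof.* In case (a) the function $\Psi(t)/t$ is not constant, so its derivative is nonzero at some $r_0>0$. In case (b) take $r_0=1$. The penalty
$$\tilde\Phi(t)=\frac{\Phi(r_0t)}{r_0\Psi(r_0)}$$
has derivative $1$ at $t=1$, and in case (a) its function $\gamma$ satisfies $\gamma'(1)\neq0$. The trimmed $\Phi$-means of $r_0X$ are $r_0$ times the trimmed $\tilde\Phi$-means of $X$.

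Take $E=R^n$ in case (a). In case (b), translate $Z$ into a hyperplane $E$ through the origin. Apply Proposition 7 to $\tilde\Phi$ and a fixed small multiple of $Z$. Then rescale, translate back if necessary, and normalize the resulting function. ∎

Theorems 1 and 8 give a characterization of least squares.

**COROLLARY 9.** *Let $n\geqslant2$ and $\alpha\in(0,1)$. For a penalty $\Phi$ the following are equivalent:*

(a) *$\Phi$ is quadratic.*

(b) *$\mathcal M(f)$ has Hausdorff dimension at most $n-1$ for every regularly unimodal density $f$.*

(c) *$\mathcal M(f)$ has empty interior for every regularly unimodal density $f$.*

Trimmed means for a power penalty are scale equivariant, so for these penalties the dilation can be removed.

**COROLLARY 10.** *Let $n\geqslant2$, $\alpha\in(0,1)$, and $\Phi(t)=t^p$ with $p>0$. If $p\neq2$, every nonempty compact subset of $R^n$ equals $\mathcal M(f)$ for some regularly unimodal density $f$. If $p=2$, this holds for every nonempty compact subset of a hyperplane, and the largest possible Hausdorff dimension of $\mathcal M(f)$ among regularly unimodal densities is exactly $n-1$.*

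*Remark 11.* Taking $Z$ with two points, we see that the uniqueness assertion of [3, Theorem 14(a)] fails in every dimension $n\geqslant2$, for each penalty and each trimming level. The densities constructed here depend on $\Phi$ and $\alpha$, and are only asserted to be $C^2$. We have not proved that the bound of Remark 2 for Chebyshev centers is attained.
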